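# The possible convergence rates of value-iteration in undiscounted Markov decision problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Schweitzer and Federgruen proved that undiscounted value-iteration converges geometrically whenever it converges, and bounded its ultimate contraction factor per step by a constant $\Gamma^*<1$. For finite problems with rational data and a rational starting vector, we determine all possible triples formed by the lower rate, the upper rate and $\Gamma^*$. Every possible triple occurs for *almost every* starting vector in a problem with zero rewards, strictly positive transition probabilities and at most two alternatives per state. Thus the ultimate rate may fail to exist almost everywhere, or may exist and be uncomputable. No algorithm separates $\Gamma^*=0$ from $\Gamma^*=0.99$. The *existence* of a uniform contraction factor, by contrast, has a graph-theoretic criterion, which we prove for arbitrary finite multichain problems.

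KEY WORDS & PHRASES: *Markov decision problems; value-iteration; ultimate convergence rate; semicomputable numbers; uniform contraction factor; end components.*

## 1. INTRODUCTION AND SUMMARY

Consider a Markov decision problem (MDP) with $N$ states, finite sets $K(i)$ of alternatives, rewards $q_i^k$ and transition probabilities $P_{ij}^k$. Value-iteration is the recursion

$$v(n+1)_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_jP_{ij}^kv(n)_j\Big\}.\tag{1.1}$$

Let $g^*$ be the maximal gain vector. SCHWEITZER & FEDERGRUEN [14] showed that $v(n)-ng^*$ approaches its limit geometrically if it has one. Write $f_n(x)$ for the factor by which $n$ steps from $x$ reduce the span of the error (section 2 has the precise definitions). They call the limit of $f_n(x)^{1/n}$ the *ultimate convergence rate*, and prove

$$\limsup_{n\to\infty}f_n(x)^{1/n}\le\Gamma^*<1,\tag{1.2}$$

where $\Gamma^*$ depends on the MDP only. When the maximal gain policy is unique, the rate is governed by the subdominant eigenvalue of its transition matrix (cf. MORTON & WECKER [11]). Recent estimates such as [12] also assume uniqueness. We ask what replaces the eigenvalue when optimal alternatives are tied.

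Our main result (th. 5.2) is that, for rational data, nothing can be added to (1.2) beyond a few elementary restrictions. Numbers $\alpha,\beta,\gamma$ occur as the lower limit of $f_n(x)^{1/n}$, its upper limit, and $\Gamma^*$, for a rational MDP and a rational $x$, if and only if:

- **(C1)** $0\le\alpha\le\beta\le\gamma<1$, and $\alpha>0$ unless $\beta=0$;
- **(C2)** $\gamma$ is *upper semicomputable*, i.e. the infimum of a computable sequence of rationals;
- **(C3)** some computable sequence of rationals has lower limit $\alpha$ and upper limit $\beta$.

Neither multichain structure, periodicity nor a special starting vector is needed. Our examples have strictly positive transition probabilities, and the prescribed rates hold on an open set of starting vectors whose complement has Lebesgue measure zero. The examples do use exact ties, and their number of states depends on the triple.

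Several earlier results connect such iterations with computation. BALAJI et al. [1] simulate straight-line programs by value-iteration to prove EXPTIME-completeness of a finite-horizon problem. Our representation of signed quantities by differences is related to theirs. VARONKA & WATANABE [16] decide cases of exact reachability under value-iteration. BLONDEL et al. [4] prove that stability of saturated linear systems is undecidable. The closest model for (C2) is the theorem of HOCHMAN & MEYEROVITCH [7] that the entropies of multidimensional shifts of finite type are the nonnegative upper semicomputable numbers. None of these works identifies the convergence rates of value-iteration.

We borrow three devices: HOOPER's [8] recursive restarting of a computation, the conversion of binary digits into frequencies from [7], and the coding of stacks by Cantor sets [9], [10], [15]. We combine them with a map that sends almost every orbit, in finitely many steps, exactly onto one prescribed computation, while leaving the worst-case rate unchanged.

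Our second result (th. 6.1) concerns the existence of an $n$ with $\sup_xf_n(x)<1$. This is characterized in [14, th. 7.1] under a condition (H1), which requires the optimal recurrent states to form one aperiodic class. We remove that condition: such an $n$ exists exactly when every maximal end component contains an optimal recurrent state. For the related subject of error bounds and multistep contraction, see ZUREK & CHEN [17].

Section 2 fixes the notation and proves that (C1)–(C3) are necessary. Section 3 constructs a machine, and section 4 turns it into a piecewise linear map. Section 5 turns the map into an MDP and proves the main result. Section 6 treats uniform contraction.

## 2. NOTATION AND PRELIMINARIES

We write $\|x\|$ for the maximum norm and $\|x\|_d=\max_ix_i-\min_ix_i$. Put $L(i)=\{k\in K(i)\mid P_i^kg^*=g_i^*\}$, where $P_i^kx=\sum_jP^k_{ij}x_j$. After finitely many steps, (1.1) needs only alternatives in $L(i)$ [14, lemma 2.2]. As in [14], we therefore study

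$$(Tx)_i=\max_{k\in L(i)}\{q_i^k-g_i^*+P_i^kx\}.$$

Unlike [14], we have subtracted $g^*$. Let $V$ be the nonempty set of fixed points of $T$. Let $W$ be the set of $x$ for which $x^\infty=\lim T^nx$ exists; it is called $\tilde W$ in [14]. Define

$$f_n(x)=\frac{\|T^nx-x^\infty\|_d}{\|x-x^\infty\|_d},\qquad x\in W\setminus V,$$

and $f_n=0$ on $V$. For $v\in V$ and $k\in L(i)$ put

$$b(v)_i^k=q_i^k-g_i^*+P_i^kv-v_i\le0,\qquad (U(v)y)_i=\max\{P_i^ky\mid b(v)_i^k=0\}.$$

Let $Y(v)=\{y\mid\|y\|_d=1,\ U(v)^ny\to0\}$. Let $\Gamma_n(v)$ be the supremum of $\|U(v)^ny\|_d$ over $Y(v)$, or $0$ if that set is empty. Finally,

$$\Gamma^*(v)=\lim_n\Gamma_n(v)^{1/n},\qquad\Gamma^*=\max_{v\in V}\Gamma^*(v).$$

Only finitely many operators $U(v)$ occur. We use the following known facts.

**LEMMA 2.1.**

(a) ([14], lemmas 2.1, 2.2) *$T$ is monotone, and nonexpansive in $\|\cdot\|$ and $\|\cdot\|_d$. For $x\in W$ we have $x^\infty\in V$ and $\|x-x^\infty\|\le\|x-x^\infty\|_d$.*

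(b) ([14], th. 4.2) *For $x\in W$ there are $M\ge1$ and $h<1$ with $\|T^{n+M}x-x^\infty\|_d\le h\|T^nx-x^\infty\|_d$ for all $n$.*

(c) ([14], ths. 6.1, 6.2) *$\Gamma^*(v)=\inf_n\Gamma_n(v)^{1/n}<1$, and (1.2) holds on $W$.*

(d) ([13]) *For every MDP there is a $J\ge1$ such that $v(nJ+r)-(nJ+r)g^*$ converges as $n\to\infty$, for every $r$ and every $v(0)$.*

An MDP is *rational* if its rewards and probabilities are rational.

**LEMMA 2.2.** *Let the MDP and $x\in W\setminus V$ be rational. Then $\alpha=\liminf f_n(x)^{1/n}$, $\beta=\limsup f_n(x)^{1/n}$ and $\gamma=\Gamma^*$ satisfy* (C1)–(C3).

PROOF. The numbers $d_n=\|T^{n+1}x-T^nx\|$ form a computable sequence of rationals. By lemma 2.1 (a), (b),

$$\tfrac12d_n\le\|T^nx-x^\infty\|_d\le\frac{2M}{1-h}\,d_n.$$

So $d_n^{1/n}$ has lower limit $\alpha$ and upper limit $\beta$, and rational approximation gives (C3).

If $D$ is a common denominator of $x$, $g^*$ and the data, then $d_n$ is a multiple of $D^{-n-2}$. Hence either $d_n$ eventually vanishes or $\alpha\ge1/D$. Together with (1.2), this gives (C1).

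For (C2), fix $U=U(v)$. By lemma 2.1 (a), applied to $U$, and (c), there are rationals $C$ and $\rho\in(0,1)$ with $\|U^jy\|\le C\rho^j$ for all $y\in Y(v)$ and $j\ge0$. The compact sets

$$Y_m=\{y\mid\|y\|_d=1,\ \|U^jy\|\le C\rho^j\text{ for }0\le j\le m\}$$

decrease to $Y(v)$. The maximum $\Gamma_{n,m}$ of $\|U^ny\|_d$ over $Y_m$, taken as $0$ if $Y_m$ is empty, can be computed by finitely many linear programs. By compactness it decreases to $\Gamma_n(v)$. Thus $\Gamma^*(v)=\inf_{n,m}\Gamma_{n,m}^{1/n}$ is upper semicomputable, and so is a maximum of finitely many such numbers. □

## 3. A MACHINE WHOSE RUNS ALL OBEY THE SAME BOUND

A *machine* has finitely many control states and finitely many stacks. Each stack holds an infinite word over an alphabet $\{0,1,\dots,s-1\}$, whose first symbol is the top.

In one step the machine reads its control state and all top symbols. Depending on these, it changes its control state, pops some of the stacks once, and then executes a fixed list of instructions of the following kinds:

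- push a given symbol;
- fill a stack with a given symbol;
- overwrite one stack by a copy of another, or exchange two stacks;
- replace a stack by the lexicographic minimum of itself and another.

Every configuration has a successor. A *run* may start in any configuration. One configuration is designated as initial, and its run is the *initial run*. Machines can be operated in parallel by taking the product of their controls.

A *mark* assigns $0$ or $1$ to each step, as a function of what is read. For a mark $p$, let $\bar p_n$ be its average over the first $n$ steps of a run.

Let $\mathcal E$ be an ordinary deterministic two-stack automaton that runs forever. Its stacks start with a bottom symbol $\#\notin\{0,1\}$, which it never removes. Such automata simulate Turing machines.

A machine can simulate $\mathcal E$ on three work stacks, the third holding the state of $\mathcal E$. To *open a fresh copy*, it pushes $\#$, $\#$ and the starting state on them. The routine STEP performs one move of $\mathcal E$ and records what was read on a history stack. The routine UNDO pops this record and reverses the move. On meaningless data both routines act arbitrarily on these four stacks. They always take a bounded number of steps.

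**LEMMA 3.1.** *There is a machine with the following properties.*

(a) *For every $m$, every run opens a fresh copy of $\mathcal E$ and simulates its first $m$ moves correctly.*

(b) *In the initial run, every STEP is a correct move of a fresh copy.*

PROOF. We use Hooper's idea, with two further stacks $X,X'$ and a stack of return addresses. The program is the following procedure RUN.

1. Push $0$ on $X'$ and open a fresh copy.
2. While the top of $X$ is $1$: pop $X$; STEP; CALL; push $1$ on $X'$.
3. While the top of $X'$ is $1$: pop $X'$; CALL; UNDO; push $1$ on $X$.
4. Pop $X'$ and the three work stacks once, and return.

Here CALL pushes a return address, exchanges $X$ and $X'$, executes RUN, and exchanges them again. On return, every symbol is interpreted as one of the two possible addresses.

The *size* of a call is the number of leading ones of $X$ at line 1. By induction, a call of finite size $m$ makes inner calls of sizes $0,\dots,m-1,m-1,\dots,0$, simulates $m$ moves correctly, and returns with all stacks restored. A call of infinite size simulates all moves. Taking such a call as the initial configuration gives (b).

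For (a), suppose that all calls begun during some run have size at most $m<\infty$. All of them return and restore the stacks. The execution in progress at time $0$ cannot stay in line 2 forever, since the sizes of its calls would increase without bound. It cannot stay in line 3 forever either, since the sizes there are finite and decrease. So it returns. The same applies to the execution then resumed, and so on.

Let $m_r$ be the number of leading ones of $X$ at the $r$-th of these returns. After the exchange these ones lie on $X'$. If $m_r\ge1$, the next call has size at least $m_r-1$. Hence $m_r\le m+1$.

Before the next return, however, all these ones are moved to $X$, together with the extra one pushed at the end of the interrupted pass. Thus $m_{r+1}\ge m_r+1$ for all $r$, a contradiction. □

**LEMMA 3.2.** *Let $a\in(0,1)$ be upper semicomputable. There is a machine with a mark $p$ such that $\liminf\bar p_n\ge1-a/4$ in every run, and $\bar p_n\to1-a/4$ in the initial run.*

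PROOF. The *digits* of an infinite word are obtained by replacing every symbol, from the first non-binary one onward, by $1$. Its *value* is the number in $[0,1]$ with these binary digits. The value is nondecreasing in the lexicographic order.

Choose $\mathcal E$ so that it repeatedly enters a reporting state with a binary word $w$ above $\#$ on its second stack, and so that the reported numbers $0.w111\ldots$ have infimum $a$. Add a stack $B$, initially filled with ones, to the machine of lemma 3.1. At each report, replace $B$ by the minimum of $B$ and the second work stack. This operation is never undone.

In any run $B$ is nonincreasing, so each of its prefixes is eventually constant. By lemma 3.1, its value tends to some $a'\le a$, and $a'=a$ in the initial run.

In parallel, operate a binary counter with stacks $C,D,Z$ and two control states.

- *Up.* If the top of $C$ is $1$, pop $C$, push $1$ on $D$, and pop $Z$ if its top is binary. Otherwise replace the top of $C$ by $1$, *fire* if the top of $Z$ is not $0$, and go to Down.
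- *Down.* If the top of $D$ is $1$, pop $D$ and push $0$ on $C$. Otherwise fill $D$ with zeros, copy $B$ to $Z$, and go to Up.

Initially the state is Up and $C,D,Z$ are filled with zeros. Put $p=0$ at firing steps and $p=1$ at all others.

If the counter eventually stays in one control state, it stops firing and the claim holds. Otherwise the run, after an initial segment, consists of complete rounds. Each round adds one to $C$, read with the least significant digit on top and with symbols other than $1$ counted as $0$. A round with $j$ carries takes $2j+2$ steps. It fires exactly when digit $j+1$ of the copied word is $1$.

Among $n$ consecutive rounds, the number with $j$ carries is within $1$ of $n2^{-j-1}$. Therefore the number of firings per round tends to $a'$. The number of steps per round has lower limit at least $\sum_{j\ge0}(2j+2)2^{-j-1}=4$. This proves the first assertion. In the initial run, the first $n$ rounds take $4n+O(\log n)$ steps, which proves the second. □

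**LEMMA 3.3.** *Let $(r_n)$ be a computable sequence of rationals in $[0,1]$. There is a machine with a mark $p'$ such that, in the initial run, $\bar p'_n$ has the same lower and upper limits as $r_n$. In some other run, $p'$ vanishes identically.*

PROOF. Compute binary words $w_n$ in which the proportion of ones is $r_n$. During stage $n$ the machine emits $w_n$ repeatedly as its marks, one symbol per step. It does so by popping a copy of $w_n$, which it renews on reading the specially labelled last symbol.

Meanwhile it computes $w_{n+1}$ on other stacks. Let $t_n$ be the starting time of the stage, copied from a stack that counts all steps. The machine waits until the stage has lasted at least $n(t_n+|w_{n+1}|)$ steps, and changes words at the end of a repetition.

At the end of stage $n$ the average is $r_n+O(1/n)$. Throughout stage $n+1$ it is within $O(1/n)$ of a convex combination of $r_n$ and $r_{n+1}$. This gives the stated limits. For the other run, add an unreachable control state that idles with mark $0$. □

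## 4. A HOMOGENEOUS MAP THAT RESTARTS ITSELF

A *formula* is a map whose coordinates are built from the variables by rational linear combinations and maxima. Formulas are continuous and positively homogeneous. Examples are minima, absolute values, the maximum norm, $z^+=\max(z,0)$, and

$$\operatorname{clip}(z,r)_i=\max(-r,\min(z_i,r)).$$

Fix a machine. Give each step a rational *weight* in $[0,1]$, depending on what is read. Let $\Pi_n$ be the product of the first $n$ weights of a run, and let $\Pi^0_n$ be this product for the initial run.

**LEMMA 4.1.** *Let $\kappa\in\{0,1\}$. There is a formula $F$, acting on pairs $(u,e)$ with $e$ scalar, and an open set $O$, with the following properties.*

(a) *For each run, some orbit of $F$ has norms $\Pi_n$.*

(b) *From some time on, the norms of any orbit are a nonnegative constant times the products $\Pi_0,\Pi_1,\dots$ of some run.*

(c) *For each $u$, all but countably many $e$ satisfy $(u,e)\in O$.*

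(d) *For orbits starting in $O$, the run in* (b) *can be taken to be the initial run. The constant is positive if $\kappa=1$ and zero if $\kappa=0$.*

*The shape of the formula, and a bound on its coefficients, do not depend on the weights.*

PROOF. Code a word $\omega$ by $\sum_{j\ge1}2\omega_j(2s-1)^{-j}\in[0,1]$. This coding preserves order. Words with top symbol $\sigma$ have codes in

$$I_\sigma=\Big[\frac{2\sigma}{2s-1},\frac{2\sigma+1}{2s-1}\Big].$$

Popping $\sigma$ is the map $\xi\mapsto(2s-1)\xi-2\sigma$, and pushing it is the inverse map. Code the control states by distinct rationals in $[0,1]$.

A *cell* is the product of one control code and one interval $I_\sigma$ for each stack. The cells are compact and disjoint. On a cell $c$, the step has a weight $w_c$ and is given by a map $\varphi_c$ into the unit cube, composed of affine maps and minima.

Decode any $\xi\in[0,1]$ as the largest word whose code is at most $\xi$. Decoding commutes with the instructions, and with popping $\sigma$ on $I_\sigma$. So a sequence of steps that stays in the cells decodes to a run with the same weights, even if its points are not exact codes.

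We now homogenize, writing $u=(t,t\xi)$. Let $G_c$ be a formula equal to $t(1,\varphi_c(\xi))$ on the cone $\{t(1,\xi)\mid t\ge0,\ \xi\in c\}$. Let $\delta_c(u)\ge0$ be the largest violation of the linear inequalities defining this cone. Choose an integer $R$ so large that, for each $c$, $(t-R\delta_c(u))^+$ vanishes on the cones over all other cells. Put

$$G(u)=\sum_cw_c\operatorname{clip}\big(G_c(u),(t-R\delta_c(u))^+\big),\qquad\delta(u)=\min_c\delta_c(u).$$

On the cone over $c$ we have $\|u\|=t$ and $G(u)=w_ct(1,\varphi_c(\xi))$. The function $\delta$ vanishes exactly on the union of the cones.

Choose an integer $\Lambda\ge1$ such that $\|G(u)\|\le\Lambda\|u\|$ and $\delta(u)\le\Lambda\|u\|$ for all $u$ and all choices of weights. Let $u_0=(1,\xi_0)$ code the initial configuration. With $m=(\|u\|-|e|)^+$, define $F(u,e)=(u',e')$ by

$$\begin{aligned}u'&=\operatorname{clip}(G(u),2\Lambda m)+\kappa\,(|e|-\|u\|)^+u_0,\\ e'&=\min\{4\Lambda|e|+\delta(u),\ 6\Lambda m\}.\end{aligned}\tag{4.1}$$

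There are four regions.

- I. If $|e|\le\|u\|/2$, then $m\ge\|u\|/2$, so $F(u,e)=(G(u),\,4\Lambda|e|+\delta(u))$.
- II. If $\|u\|/2<|e|<\|u\|$, then $0<m<|e|$, so $\|u'\|\le2\Lambda m<e'$. The image lies in region IV.
- III. If $|e|=\|u\|$, then $F(u,e)=0$.
- IV. If $|e|>\|u\|$, then $F(u,e)=\kappa(|e|-\|u\|)(u_0,0)$.

Starting with an exact code, $t=1$ and $e=0$ gives (a).

In region I, $|e|$ is multiplied by at least $4\Lambda$ and $\|u\|$ by at most $\Lambda$. An orbit that stays there forever must therefore have $e=0$ and $\delta(u)=0$ at all times. It then vanishes eventually or decodes to a run. Every other orbit reaches III or IV. This proves (b).

Let $O$ be the set of points whose orbit enters IV. It is open, and (d) holds.

Suppose $e\ne0$ and $(u,e)\notin O$. The orbit first leaves I at some time $n\ge0$, and must then lie in III. Hence

$$(4\Lambda)^n|e|+\sum_{j<n}(4\Lambda)^{n-1-j}\delta(G^ju)=\|G^nu\|.$$

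For given $u$ and $n$ this equation has at most two solutions $e$, which proves (c). □

## 5. THE ULTIMATE CONVERGENCE RATE

Call an MDP *simple* if it is rational, has zero rewards, has at most two alternatives per state, and has only strictly positive transition probabilities.

For a simple MDP, $T$ is the operator in (1.1) and is a strict contraction in $\|\cdot\|_d$. Thus $W=\mathbb R^N$, the set $V$ consists of the constant vectors, and $U(v)=T$. Consequently

$$f_n(x)=\|T^nx\|_d/\|x\|_d\quad(x\notin V),\qquad\Gamma_n(v)=\max_xf_n(x).\tag{5.1}$$

A property holds *generically* if it holds on an open set whose complement has Lebesgue measure zero.

**LEMMA 5.1.** *Given a machine, $\kappa\in\{0,1\}$ and a rational $\theta\in(0,1)$, one can compute an integer $k$ such that, for every choice of weights, one can compute a simple MDP with the following properties.*

(a) *$\Gamma^*=\theta\,\sup\limsup_{r\to\infty}\Pi_r^{1/(kr)}$, the supremum being over all runs.*

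(b) *If $\kappa=1$ and the initial run has only positive weights, then generically $f_n(x)/(\theta^n\Pi^0_{\lfloor n/k\rfloor})$ stays between two positive constants depending on $x$.*

(c) *If $\kappa=0$, then generically $f_n(x)=0$ for large $n$.*

PROOF. A *layer* is a map each of whose coordinates is the maximum of two rational linear forms, possibly equal. By evaluating its subexpressions in turn, write the formula $F$ of lemma 4.1 as a composition of $\ell\ge2$ layers. Add a spare coordinate to each intermediate space. The first layer sets it to $0$, the middle layers copy it, and the last layer adds it to $e$. The composition is still $F$.

Let $S$ bound the sum of the absolute values of all coefficients in these layers, for all weights. Choose rationals $\theta_1\in(\theta,1)$ and $\varepsilon>0$ with $\varepsilon S<\min(\theta_1,1-\theta_1)$. Then choose $k>\ell$ so large that

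$$\theta_2:=\theta^k\varepsilon^{-\ell}\theta_1^{-(k-\ell-1)}\le\theta_1.$$

Arrange $k$ maps in a cycle: the $\ell$ layers, each multiplied by $\varepsilon$; then $k-\ell-1$ multiplications by $\theta_1$; then one multiplication by $\theta_2$. Their composition is $\theta^kF$. Let $E_0,\dots,E_{k-1}$ be their domains. On the product of these spaces, let $H$ apply all $k$ maps at once, moving each component to the next space. Then $H$ is itself a layer.

*The MDP.* Take one state for each coordinate of $H$, and an extra state $0$. Let $p_j$ be the largest absolute value of a negative coefficient of $z_j$ in $H$, or zero if there is none, increased by a small positive rational.

State $0$ has one alternative, which moves to $j\neq0$ with probability $p_j$. State $i\ne0$ has one alternative for each form $\sum_jc_jz_j$ in $H(z)_i$. It moves to $j\ne0$ with probability $p_j+c_j>0$. All remaining probability goes to state $0$. This remainder is positive if the increases are small enough, because $\varepsilon S+\theta_1<1$.

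With $z_i=x_i-x_0$ we obtain

$$(Tx)_i-(Tx)_0=H(z)_i,\qquad\|H^nz\|\le\|T^nx\|_d\le2\|H^nz\|.\tag{5.2}$$

The orbit of $z$ consists of $k$ independent strands. The strand starting in $E_j$ first visits $E_0$ at a point $\psi_j(z)$, and is transformed by $\theta^kF$ between visits. At intermediate times its norm is at most a constant times its norm at the previous visit. It is also at least a positive constant times its norm at the next visit.

*Parts* (b) *and* (c). For $j=0$ and $j\ge\ell$, the point $\psi_j(z)$ is a positive multiple of the $j$-th component of $z$. For $0<j<\ell$, varying the spare coordinate translates the $e$-coordinate of $\psi_j(z)$ and leaves its $u$-coordinate fixed. By lemma 4.1 (c) and Fubini's theorem, generically all $\psi_j(z)$ lie in $O$.

Now apply lemma 4.1 (d), (5.1) and (5.2). In (b) the weights take finitely many positive values, so a fixed shift of time changes $\Pi^0$ by a bounded factor.

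*Part* (a). Call the right-hand side $\gamma$. Placing an orbit from lemma 4.1 (a) in one strand gives $\Gamma^*\ge\gamma$.

By lemma 4.1 (b), every $z$ has $\limsup\|H^nz\|^{1/n}\le\gamma$. Fix $\rho>\gamma$. The open sets $\{z\mid\|H^nz\|<\rho^n\}$, $n\ge1$, cover the unit sphere, so finitely many of them do. By homogeneity, every orbit can be cut into blocks of bounded length such that a block of length $n$ multiplies the norm by at most $\rho^n$. Hence $\|H^nz\|\le C\rho^n\|z\|$ with $C$ independent of $z$ and $n$. This gives $\Gamma^*\le\rho$. □

We can now prove the main result.

**THEOREM 5.2.** *For real numbers $\alpha,\beta,\gamma$ the following are equivalent.*

(a) *Some rational MDP has $\Gamma^*=\gamma$ and a rational $x\in W\setminus V$ with*

$$\liminf_nf_n(x)^{1/n}=\alpha,\qquad\limsup_nf_n(x)^{1/n}=\beta.\tag{5.3}$$

(b) *Some simple MDP with at least two states has $\Gamma^*=\gamma$ and satisfies (5.3) generically.*

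(c) *Conditions* (C1), (C2) *and* (C3) *hold.*

PROOF. A nonempty open set contains a nonconstant rational vector, so (b) implies (a). Lemma 2.2 shows that (a) implies (c).

Assume (c). If $\gamma=0$, take a two-state chain with all probabilities $\frac12$. So let $\gamma>0$. Choose rationals $\theta\in(\gamma,1)$ and $\nu\in(0,1)$ with $\nu<\gamma/\theta<\nu^{3/4}$, and define $a\in(0,1)$ by

$$\gamma=\theta\,\nu^{1-a/4}.$$

Since $a$ is an increasing computable function of $\gamma$, it is upper semicomputable.

Suppose first that $\alpha>0$. Choose a rational $\mu$ with $0<\mu<\alpha/\gamma$. Take computable sequences of positive rationals $\gamma_n\to\gamma$ and $s_n$, the latter with lower limit $\alpha$ and upper limit $\beta$. Approximate $\log(s_n/\gamma_n)/\log\mu$ to within $1/n$ and truncate to $[0,1]$. This gives a computable rational sequence $(r_n)$ such that $\gamma\mu^{r_n}$ has lower limit $\alpha$ and upper limit $\beta$.

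Operate the machines of lemmas 3.2 and 3.3 in parallel. Apply lemma 5.1 with $\kappa=1$ to obtain $k$. Since $k$ does not depend on the weights, we may now give a step with marks $p,p'$ the weight $\nu^{kp}\mu^{kp'}$. Then

$$\theta\,\Pi_r^{1/(kr)}=\theta\,\nu^{\bar p_r}\mu^{\bar p'_r}.\tag{5.4}$$

By lemma 3.2, the upper limit of (5.4) is at most $\gamma$ in every run. It equals $\gamma$ when the first machine performs its initial run and the second idles. Thus $\Gamma^*=\gamma$.

In the initial run, (5.4) has lower limit $\alpha$ and upper limit $\beta$. Lemma 5.1 (b) gives (5.3) generically.

If $\alpha=0$, then $\beta=0$. Use the first machine alone, with weights $\nu^{kp}$ and $\kappa=0$, and apply lemma 5.1 (a), (c). □

**COROLLARY 5.3.**

(a) *The values of $\Gamma^*$ for rational MDPs are exactly the upper semicomputable numbers in $[0,1)$. Each is both $\Gamma^*$ and the generic ultimate convergence rate of some simple MDP.*

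(b) *The generic ultimate convergence rates of simple MDPs are exactly the numbers in $[0,1)$ that are limits of computable sequences of rationals.*

(c) *For every rational $\eta\in(0,\frac12)$, there is a simple MDP in which $f_n(x)^{1/n}$ generically has lower limit $\eta$ and upper limit $1-\eta$.*

PROOF. Apply th. 5.2 with $\alpha=\beta=\gamma$ for (a), with $\alpha=\beta$ and a larger rational $\gamma<1$ for (b), and with $(\eta,1-\eta,1-\eta)$ for (c). The necessity in (a) holds for every rational MDP, since the proof of (C2) in lemma 2.2 does not involve $x$. □

Eigenvalues of products of rational matrices are algebraic. The joint spectral radius of finitely many rational matrices is computable, by the theorem of BERGER & WANG [3]. So neither quantity can provide a general formula for $\Gamma^*$. Even a crude algorithmic estimate is impossible:

**THEOREM 5.4.** *Fix a rational $\theta\in(0,1)$. No algorithm distinguishes simple MDPs with $\Gamma^*=0$ from simple MDPs with $\Gamma^*=\theta$ and generic ultimate convergence rate $\theta$.*

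PROOF. Given a Turing machine, let $\mathcal E$ simulate it, and report and then idle if it halts. In the machine of lemma 3.1, give reporting steps weight $0$ and all other steps weight $1$. Apply lemma 5.1 with $\kappa=1$.

If the Turing machine halts, every run contains a step of weight $0$, so $\Gamma^*=0$. Otherwise $\Pi^0_r=1$ for all $r$, and both $\Gamma^*$ and the generic rate equal $\theta$. The construction is effective, so a distinguishing algorithm would decide the halting problem. □

## 6. THE UNIFORM n-STEP CONTRACTION FACTOR

In this section the MDP is arbitrary, and need not be rational.

An *end component* (cf. [2], [5]) is a nonempty set $E$ of states, with a nonempty subset of $L(i)$ for each $i\in E$, such that these alternatives never leave $E$ and make it strongly connected. Every end component lies in a unique maximal one. Using its alternatives with equal probabilities gives an irreducible matrix $P_E$.

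The stationary average of $b(v)$ under this policy does not depend on $v\in V$, because the terms containing $v$ cancel. Since $b(v)\le0$, it follows that

$$b(v)\text{ is bounded on the alternatives of }E,\text{ uniformly in }v\in V.\tag{6.1}$$

Call $E$ *critical* if the average is zero. In that case $b(v)$ vanishes on its alternatives for every $v\in V$. By [14, (2.8)], the union of the critical end components is the set $R^*$ of states that are recurrent under some maximal gain policy.

**THEOREM 6.1.** *The following are equivalent.*

(a) *$\sup_{x\in W}f_n(x)<1$ for some $n$.*

(b) *$\sup_{x\in W}f_n(x)<1$ for $n=2^N$.*

(c) *Every maximal end component meets $R^*$.*

PROOF. Clearly (b) implies (a).

(a) ⇒ (c). Suppose a maximal end component $E$ misses $R^*$. Let $u_i$ be the maximal probability of reaching $E$ from $i$ with alternatives in the sets $L(\cdot)$. Then $u=1$ on $E$, and $\max_{k\in L(i)}P_i^ku=u_i$ for all $i$.

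From a state with $u_i=1$ one can reach $E$ by alternatives with $P_i^ku=1$. So the states reachable from $E$ by such alternatives form an end component. By maximality, an alternative in $E$ with $P_i^ku=1$ does not leave $E$.

Fix $v\in V$ and put $x=v+\lambda u$ with $\lambda>0$. Then $v\le Tx\le x$, so $T^nx$ decreases to a limit and $x\in W$. Also $\|Tx-x\|\le c:=\max|b(v)_i^k|$. Hence $\|T^nx-x\|\le nc$, and for $x\notin V$,

$$f_n(x)\ge1-2nc/\|x-x^\infty\|_d.$$

By (a), $\|x-x^\infty\|_d$ therefore stays bounded as $\lambda\to\infty$. Thus $x^\infty=\lambda u+O(1)$, and

$$b(x^\infty)_i^k=\lambda(P_i^ku-1)+O(1),\qquad i\in E.$$

For large $\lambda$, the alternatives in $E$ with $b(x^\infty)_i^k=0$ consequently do not leave $E$. Every state has such an alternative, so $E$ contains a critical end component. This is a contradiction.

(c) ⇒ (b). Let $n=2^N$ and suppose $f_n(x^j)\to1$. Put

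$$v^j=(x^j)^\infty,\quad\lambda_j=\|x^j-v^j\|_d,\quad e^j=(x^j-v^j)/\lambda_j,\quad b^j=b(v^j)/\lambda_j.$$

Pass to a subsequence along which $e^j\to e$, $\lambda_j\to\lambda\in[0,\infty]$, and $b^j\to b$ with entries in $[-\infty,0]$. Every state has an alternative with $b=0$.

Let $S_j$ and $S$ be the value-iteration operators with rewards $b^j$ and $b$, omitting alternatives with reward $-\infty$. They neither raise the maximum of a vector nor lower its minimum. Moreover $S_j\to S$ uniformly on bounded sets, and

$$\lim_{t\to\infty}S_j^te^j=0,\qquad\|S^ne\|_d=\|e\|_d=1.\tag{6.2}$$

We first show that $S^te\to0$. By lemma 2.1 (d), $w(t)=\lim_rS^{rJ+t}e$ exists for a suitable $J$. It is a periodic orbit of $S$, so its maximum and minimum do not depend on $t$. Given $\eta>0$, we can choose $r$, and then any large $j$, so that $y(t)=S_j^{rJ+t}e^j$ satisfies

$$\|y(0)-w(0)\|\le\eta,\qquad y(t)\to0.\tag{6.3}$$

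I) Let $E$ be an end component on whose alternatives $b=0$. On $E$ we have $w(t+1)\ge P_Ew(t)$. Multiplying by the stationary distribution and using periodicity gives equality. Hence $w(t)$ is constant on each cyclic class of $P_E$, and these constants rotate. In particular, every state of $E$ takes, at some time, every value that $w$ takes on $E$.

If $E$ is critical, then also $b^j=0$ on it. So $y(t)\ge P_E^ty(0)\ge w(t)-\eta$ on $E$. By (6.3), and since $\eta$ is arbitrary, $w\le0$ on $R^*$.

II) Every state at which $w$ attains its maximum at some time has an alternative with $b=0$ leading only to such states. These states therefore contain an end component $E$ with $b=0$.

If $\lambda<\infty$, then $b(v^j)=\lambda_jb^j\to0$ on $E$, so $E$ is critical. If $\lambda=\infty$, then (6.1) shows that $b=0$ on the whole maximal end component containing $E$, and by (c) this component meets $R^*$. In both cases, I) gives $\max w\le0$.

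III) Suppose $\min w<0$, and let $D_t$ be the set where $w(t)$ is minimal. Alternatives with $b=0$ lead from $D_{t+1}$ only into $D_t$.

Take $\eta$ so small and $j$ so large that $\min w\le-2\eta$, and $b^j\le-2\eta$ wherever $b\ne0$. By II), $y(t)\le\eta$ for all $t$. Induction now gives $y(t)\le-\eta$ on $D_t$ for all $t$, contradicting (6.3).

Thus $w=0$, that is, $S^te\to0$. It remains to contradict (6.2).

If $\max e>0$, we argue as in [14, th. 4.1]. Let $A_t=\{i\mid(S^te)_i=\max e\}$. Then $A_{t+1}$ consists of the states having an alternative with $b=0$ that leads only into $A_t$. The sequence $(A_t)$ is determined by this recursion and is eventually empty, so its nonempty members are distinct. Hence $A_n=\emptyset$.

If $\max e\le0$, then $\min e<0$. Let $A_0$ now be the set where $e$ is minimal. Let $A_{t+1}$ consist of the states all of whose alternatives with $b=0$ lead only into $A_t$. Then $A_t$ contains every $i$ with $(S^te)_i=\min e$. The induction of III) gives $S^te\le-\eta$ on $A_t$ for some fixed $\eta>0$. So $A_t$ is eventually empty, and again $A_n=\emptyset$.

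In both cases $\|S^ne\|_d<1$, contradicting (6.2). □

REMARK. Under (H1), $R^*$ lies in one maximal end component. Condition (c) then says that there is no other, which is condition (H2) of [14, th. 7.1]. In general, (c) can be tested by graph algorithms once $g^*$ and one $v\in V$ are known. We do not claim that $2^N$ is the least possible number of steps. The property in th. 6.1 compares an orbit with its own limit, and should be distinguished from contraction between arbitrary pairs of vectors, which is studied in [6].
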